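# Fractional Langevin Dynamics: Exactness for Every Symmetric Stable Noise and Sharp Tail Conditions for Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractional Langevin Monte Carlo is built on a stochastic differential equation (SDE) with $\alpha$-stable noise and a non-local drift designed to preserve a target $\pi$ on $\mathbb R^D$. The original uniqueness theorem requires a Lipschitz drift, and later ergodicity results require radial targets with conditions on their shape and tails. Assuming only local regularity, we prove that the SDE does not explode and converges to $\pi$ in total variation from every starting point. This holds for every $D$, every $\alpha\in(0,2)$ and every non-degenerate symmetric stable noise.

We then study the speed of convergence. For isotropic noise and targets that are scalar, radial or log-concave, the worst-case mixing time is comparable to the centered $\alpha$-th moment of $\pi$, with constants independent of $\pi$. For arbitrary targets, the tail bound $\pi(|x|>R)=O(R^{-(D+\alpha-1)})$ implies geometric ergodicity, and no weaker tail bound does. For noise with independent components and $D\ge2$, no tail bound is sufficient.

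## 1. Introduction

Many Markov Chain Monte Carlo methods sample a density $\pi\propto\exp(-U)$ by simulating a continuous-time process whose equilibrium is $\pi$. The usual choice is the Langevin diffusion $dX_t=-\nabla U(X_t)dt+\sqrt2\,dW_t$, which moves slowly between separated modes and through heavy tails.

Şimşekli (2017) proposed Fractional Langevin Monte Carlo (FLMC), which is based instead on

$$dX_t=b(X_t)\,dt+dL^\alpha_t .\tag{1}$$

Here $L^\alpha$ is a symmetric $\alpha$-stable Lévy motion with independent components, and $b$ is a fractional Riesz derivative of $\nabla\pi$, divided by $\pi$. The main theorem of that paper is stated for $D=1$ and $\alpha>1$. It says that $\pi$ is invariant, and that it is the only invariant measure if $b$ is Lipschitz.

This leaves several questions open. As Oechsler (2024) observed, a stationary Fokker–Planck equation does not by itself give invariance. The theorem also says nothing about convergence. Finally, the Lipschitz condition is very restrictive: we show below that it fails for *every* scalar target with a finite $\alpha$-th moment.

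The closest later work is that of Huang, Majka and Wang (2021). They proved well-posedness and exponential ergodicity for isotropic noise and radial targets with $\pi(x)=O(|x|^{-D-\alpha})$, under further sign and integrability conditions on the derivatives of $U$. Their theorem does not cover the original multidimensional dynamics, whose Lévy measure is singular.

Other work concerns different noises or makes ergodic assumptions. Oechsler (2024) and Behme and Lütke Schwienhorst (2025) treat compound Poisson noise. Knopova, Mokanu and Schilling (2026) characterize invariant densities for general Lévy noise, assuming well-posedness, a core property and a polynomially bounded drift. The preprint *Denoising Lévy Scores* (2026) obtains uniqueness under Harris-type assumptions. Ergodicity criteria are also known for different dynamics with multiplicative stable noise (Wang, 2021; Zhang and Zhang, 2023).

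In this paper we first remove the Lipschitz, symmetry and tail assumptions from the exactness theorem, for all non-degenerate symmetric stable noises. We then bound the mixing time from below for all these noises, and from above for isotropic noise, using only the tails of $\pi$. Finally, we show that our tail condition for geometric ergodicity is the weakest possible. The positive results use no pointwise estimate of $b$ at infinity. They rely on integrated identities in which the drift cancels.

## 2. Technical Background

**Symmetric stable processes:** Let $\alpha\in(0,2)$. Let $\Sigma$ be a finite symmetric measure on the unit sphere whose support spans $\mathbb R^D$. The process $L^\alpha$ is the symmetric pure-jump Lévy process with Lévy measure

$$\nu(A)=\int\Sigma(de)\int_0^\infty \mathbf 1_A(re)\,r^{-1-\alpha}dr .$$

Its generator is $\mathcal Af(x)=\frac12\int[f(x+z)+f(x-z)-2f(x)]\,\nu(dz)$, and its exponent is $\psi(\xi)=\int(1-\cos\xi\cdot z)\,\nu(dz)$. The noise is *isotropic* if $\nu(dz)=c_\nu|z|^{-D-\alpha}dz$, which is always the case when $D=1$. It is *cylindrical* if $\psi(\xi)=\sum_d|\xi_d|^\alpha$, so that its components are independent.

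**The fractional drift:** We set

$$b=\frac{J\pi}{\pi},\qquad Jf(x)=\frac1{2\alpha}\int z\,[f(x+z)-f(x-z)]\,\nu(dz).\tag{2}$$

The operator $J$ has Fourier symbol $i\nabla\psi(\xi)/\alpha$. For cylindrical noise its $d$-th component is $i\xi_d|\xi_d|^{\alpha-2}$, so (2) is the drift of Şimşekli (2017). For isotropic noise it is the drift of Huang, Majka and Wang (2021). In general it is the stable case of the Lévy score (Huang, Liu and Zhou, 2024), up to sign convention.

**Convergence to equilibrium:** We write $P_t$ for the semigroup of (1), and $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$. The mixing time is

$$t_{\rm mix}=\inf\{t:\ \sup\nolimits_x\|P_t(x,\cdot)-\pi\|\le1/4\}.$$

The SDE is *uniformly ergodic* if $t_{\rm mix}<\infty$. It is *geometrically ergodic* if $\|P_t(x,\cdot)-\pi\|\le C(x)e^{-\lambda t}$ for all $x$ and $t$, with $\lambda>0$ and $C(x)<\infty$.

**Two quoted results:**

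* **(Q1)** (Chen, Zhang and Zhao, 2021.) An SDE with additive noise $L^\alpha$ and a bounded drift that is Hölder of order $\gamma\in(1-\alpha/2,1)$ has a unique strong solution from every starting point.
* **(Q2)** (Nummelin and Tuominen, 1982; Meyn and Tweedie, 2009, Chapter 15.) Let $P$ be an irreducible, aperiodic, geometrically ergodic kernel with invariant law $\pi$, and let $\pi(A)>0$. Then there is $\lambda>0$ such that $\int\|P^n(x,\cdot)-\pi\|\,\pi(dx)=O(e^{-\lambda n})$, and the hitting time of $A$ has a finite exponential moment of order $\lambda$ from $\pi$-almost every point.

Throughout, $B_R$ is the closed ball of radius $R$ about the origin. Unless stated otherwise, the constants $c,C>0$ depend only on $(D,\alpha,\Sigma)$.

## 3. Ergodicity of Fractional Langevin Dynamics

We begin with exactness and then turn to rates. The proofs are collected in the supplementary document.

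### 3.1 Invariant measure and convergence

We make two regularity assumptions.

**H1.** The probability density $\pi$ is strictly positive and locally Lipschitz.

Under H1, the integral $J\pi$ converges almost everywhere.

**H2.** $J\pi$ has a version that is locally Hölder of some order $\gamma>1-\alpha/2$.

We always use this version. By Lemma 1, H2 follows from H1 in each of these cases:

* (a) the noise is isotropic, and in particular whenever $D=1$;
* (b) $\alpha>1$ and $\nabla\pi$ is bounded;
* (c) $\pi+|\nabla\pi|=O(1/|x|)$ at infinity.

**Theorem 1.** *Assume H1 and H2. From every starting point, the SDE (1) with drift (2) has a unique strong solution, and this solution does not explode. The measure $\pi$ is invariant, and*

$$\lim_{t\to\infty}\|P_t(x,\cdot)-\pi\|=0\qquad\text{for every }x\in\mathbb R^D .$$

*In particular, $\pi$ is the only invariant probability measure.*

In the scalar setting of the original theorem, it is therefore enough that $U$ be locally Lipschitz and $e^{-U}$ integrable.

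### 3.2 A lower bound on the mixing time

Define $M_\alpha(\pi)=\inf_{m\in\mathbb R^D}\int|x-m|^\alpha\pi(dx)$, which may be infinite.

**Theorem 2.** *Assume H1 and H2. Then $t_{\rm mix}\ge c\,M_\alpha(\pi)$. Moreover, if the SDE is geometrically ergodic, then $\int(|x|\wedge R)^\alpha\pi(dx)=O(\log R)$ as $R\to\infty$.*

### 3.3 Upper bounds for isotropic noise

Let $F(R)=\pi(|x|>R)$. The next theorem uses no other quantitative information about the target.

**Theorem 3.** *Assume H1, and let the noise be isotropic. Put $q=D+\alpha-1$. If $\pi$ is radial, one may instead take $q=\alpha$.*

*(i) We have*

$$t_{\rm mix}\le C\int_0^\infty R^{\alpha-1}F(R)^{\alpha/q}\,dR .$$

*In particular, $t_{\rm mix}\le C_p\,(\int|x|^p d\pi)^{\alpha/p}$ for every $p>q$.*

*(ii) If $F(R)\le(s/R)^q$ for some $s>0$ and all $R>0$, then*

$$\|P_t(x,\cdot)-\pi\|\le C_\pi(x)\exp(-ct/s^\alpha)$$

*for all $x$ and $t$, where $C_\pi(x)<\infty$.*

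For radial targets, (ii) gives the total variation conclusion of Huang, Majka and Wang (2021) under the single tail condition $F(R)=O(R^{-\alpha})$. They also treat weighted norms, which we do not. Theorem 2 shows that the exponent $\alpha$ cannot be lowered.

Combining Theorems 2 and 3 determines the mixing time for three classes of targets.

**Corollary 1.** *Assume H1, and let the noise be isotropic. If $D=1$, or $\pi$ is radial, or $\pi$ is log-concave, then*

$$c\,M_\alpha(\pi)\le t_{\rm mix}\le C\,M_\alpha(\pi).$$

*In these cases the SDE is uniformly ergodic if and only if $\int|x|^\alpha d\pi<\infty$. When this moment is finite, $b$ is not globally Lipschitz.*

### 3.4 Sharpness in the multidimensional case

For isotropic noise, the bulk of the target produces a flux $J\pi$ of size $|x|^{-(D+\alpha-1)}$ at a distant point $x$. A remote mode that is heavy enough to resist this flux traps the process. For cylindrical noise, the bulk sends almost no flux to points far from the coordinate axes. These two effects lead to our last result.

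**Theorem 4.** *Let $G:[0,\infty)\to(0,1]$ be non-increasing. Let $\mathcal T_G$ be the class of targets that satisfy H1, H2 and $F=O(G)$.*

*(i) For isotropic noise, the SDE is geometrically ergodic for every target in $\mathcal T_G$ if and only if $G(R)=O(R^{-(D+\alpha-1)})$.*

*(ii) For cylindrical noise and $D\ge2$, every class $\mathcal T_G$ contains a smooth target for which the SDE is not geometrically ergodic.*

Thus, for isotropic noise, a finite moment of any order above $D+\alpha-1$ guarantees uniform ergodicity. A finite moment of any lower order does not even guarantee geometric ergodicity.

## 4. Examples

The noise is isotropic in this section.

**The double-well potential:** Let $D=1$ and $\pi\propto e^{-U/T}$, where $U$ is a quartic double well. The drift is not Lipschitz, so the original uniqueness statement does not apply. Corollary 1 gives $t_{\rm mix}\asymp M_\alpha(\pi)$, which stays bounded as $T\to0$.

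**Gaussian mixtures:** Consider a finite mixture whose means lie in $B_s$ and whose covariances are non-degenerate and at most $s^2I$. Theorem 3 gives $t_{\rm mix}\le Cs^\alpha$, whatever the number, weights and widths of the components.

**Student targets:** Let $\pi\propto(1+|x|^2)^{-(D+k)/2}$. The SDE converges for every $k>0$. It is geometrically ergodic exactly when $k\ge\alpha$, and uniformly ergodic exactly when $k>\alpha$.

## 5. Conclusion and Future Directions

We have shown that fractional Langevin dynamics is exact under local regularity alone. For isotropic noise, its speed is controlled by the tails of the target, with a sharp threshold. For independent components in dimension at least two, no such control is possible.

Three questions remain open: (i) the dependence of the constants on $D$; (ii) a two-sided formula for $t_{\rm mix}$ that holds for each individual target when $D\ge2$; (iii) discretizations that inherit these bounds, since all our results concern the continuous-time process.

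---

# Supplementary Document

## S1. The Drift and Its Regularization

**Lemma 1.** *Under H1, the integral $J\pi$ converges absolutely in $L^1_{\rm loc}$. H2 holds in cases (a), (b) and (c).*

*Proof.* The part of (2) with $|z|\le1$ is locally bounded. Under a shift $h$ it changes locally by at most a multiple of $\int_0^1r^{-\alpha}\min(r,|h|)\,dr$. This is $O(|h|^\gamma)$ for all $\gamma<\min(1,2-\alpha)$, a range that includes exponents above $1-\alpha/2$.

The part with $|z|>1$ converges in $L^1_{\rm loc}$, because $\int_1^\infty r^{-\alpha}\pi(K+re)\,dr\le\operatorname{diam}K$ for every ball $K$. In cases (b) and (c) it is locally Lipschitz, by integrating the bound on $\nabla\pi$. In case (a), split the integral with a smooth radial cutoff instead. The far part is then the convolution of $\pi$ with a bounded Lipschitz kernel. ∎

Write $\Delta_zf(x)=f(x+z)-f(x)$, and define

$$k_v(x,z)=-\Delta_zv(x)+\tfrac1\alpha\,z\cdot\nabla v(x+z),$$

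$$\mathcal E_m(u)=\tfrac12\iint(\Delta_zu(x))^2\,\nu(dz)\,m(dx),\qquad \mathcal B_m(u,v)=\iint\Delta_zu(x)\,k_v(x,z)\,\nu(dz)\,m(dx).$$

We omit the subscript when $m=\pi$.

Suppose $v$ is smooth, radially non-increasing and $[0,1]$-valued, with $|\nabla v|\le C/w$. Its variation along any line is at most $2$. Hence $k=|\Delta_zv(x)|+|z\cdot\nabla v(x+z)|$ satisfies, for all $x$ and all $\ell>0$,

$$\int_{|z|\le\ell}k^2\,d\nu\le C\ell^{2-\alpha}w^{-2},\qquad\int_{|z|>\ell}k\,d\nu\le C\ell^{-\alpha}.\tag{S1}$$

Any $v\in C_c^\infty$ satisfies the same bounds with constants depending on $v$.

For $v\in C_c^\infty$ we have $Jv\in C_b^\infty$, because $v$ and its derivatives have bounded integrals along lines. Integration by parts in $r$ gives

$$\operatorname{div}Jv=J\cdot\nabla v=\mathcal Av,\tag{S2}$$

where $J\cdot H=\sum_dJ_dH_d$ for a vector field $H$.

Let $\eta_\epsilon$ be a standard mollifier, and put

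$$\pi_\epsilon=\pi*\eta_\epsilon,\qquad m_\epsilon=\pi_\epsilon+\epsilon,\qquad b_\epsilon=J\pi_\epsilon/m_\epsilon,\qquad\mathcal L_\epsilon=\mathcal A+b_\epsilon\cdot\nabla .$$

By Fubini's theorem, $J\pi_\epsilon=\pi*J\eta_\epsilon=(J\pi)*\eta_\epsilon$. Therefore $b_\epsilon\in C_b^\infty$ and $b_\epsilon\to b$ locally uniformly. Also $\operatorname{div}(m_\epsilon b_\epsilon)=\mathcal Am_\epsilon$. For $h\in C_b^\infty$ with $h$ and its derivatives integrable, it follows that

$$\int\mathcal L_\epsilon h\,dm_\epsilon=0,\qquad\int h\,\mathcal L_\epsilon h\,dm_\epsilon=-\mathcal E_{m_\epsilon}(h).\tag{S3}$$

The second identity is the first applied to $h^2$.

Let $X^\epsilon$ be the solution with drift $b_\epsilon$, and let $P^\epsilon_t$ be its semigroup. The map $x\mapsto X^\epsilon_t$ is a smooth diffeomorphism. Its derivatives, and those of its inverse, have deterministic bounds on bounded time intervals. So, for $f\in C_c^\infty$ and $0\le V\in C_b^\infty$, the function

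$$h_t(x)=\mathbb E_x\big[e^{-\int_0^tV(X^\epsilon_s)ds}f(X^\epsilon_t)\big]\tag{S4}$$

is admissible in (S3) and solves $\partial_th=\mathcal L_\epsilon h-Vh$.

**Lemma 2.** *For $u\in C_b^\infty$ and $v\in C_c^\infty$,*

$$\int u\,\mathcal L_\epsilon v\,dm_\epsilon=-\frac1\alpha\iint\Delta_zu(x)\;z\cdot\nabla v(x+z)\,\nu(dz)\,\pi_\epsilon(dx)+\epsilon\int u\,\mathcal Av\,dx,\tag{S5}$$

$$\int v\,\mathcal L_\epsilon u\,dm_\epsilon=\mathcal B_{\pi_\epsilon}(u,v)+\epsilon\int u\,\mathcal Av\,dx.\tag{S6}$$

*Proof.* Write $m_\epsilon\mathcal L_\epsilon=\mathcal M+\epsilon\mathcal A$, where $\mathcal Mf=\pi_\epsilon\mathcal Af+J\pi_\epsilon\cdot\nabla f$. The operator $J$ is antisymmetric, so (S2) gives

$$\int u\,\mathcal Mv\,dx=\int\pi_\epsilon\,[u\,J\cdot\nabla v-J\cdot(u\nabla v)]\,dx .$$

This is (S5). Next,

$$0=\int\mathcal M(uv)\,dx=\int u\,\mathcal Mv\,dx+\int v\,\mathcal Mu\,dx+\iint\Delta_zu\,\Delta_zv\,d\nu\,d\pi_\epsilon .$$

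Together with the symmetry of $\mathcal A$, this gives (S6). ∎

## S2. Proof of Theorem 1

We may assume $\gamma<1$ in H2. Multiply $b$ by a smooth cutoff that equals one near a given ball, and call the resulting solution $\tilde X$. By (Q1), these solutions patch together into a unique strong Markov solution $X$ of (1), defined up to an explosion time $\zeta>0$.

With the same cutoff applied to $b_\epsilon$, we have $\tilde X^\epsilon\to\tilde X$ in law on Skorokhod space. Indeed, the paths of $\tilde X^\epsilon-L^\alpha$ are uniformly Lipschitz, so the pairs $(\tilde X^\epsilon-L^\alpha,L^\alpha)$ are tight. Every limit gives a weak solution of the limiting equation, and (Q1) implies uniqueness in law.

We need three lemmas. The first uses the one-step approximation method of Fournier and Printems (2010) and Debussche and Fournier (2013).

**Lemma 3.** *For every starting point and every $t>0$, the law $\mu$ of $\tilde X_t$ is absolutely continuous.*

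*Proof.* Put $\delta=\alpha+\gamma-1>0$. Take a small $\ell>0$ and set $h=\ell^\alpha$. Mollifying the drift at scale $\ell$ changes it by $O(\ell^\gamma)$ and gives it a Lipschitz constant $O(\ell^{\gamma-1})$. Let $Y$ be the image of $\tilde X_{t-h}$ under the time-$h$ flow of this mollified drift. Since $h\ell^{\gamma-1}=\ell^\delta\le1$, Gronwall's lemma gives

$$\tilde X_t=Y+(L^\alpha_t-L^\alpha_{t-h})+E,\qquad|E|\le O(\ell^{1+\delta})(1+S).$$

Here $S$ has the law of $\sup_{s\le1}|L^\alpha_s|$, so $\mathbb ES^{\alpha/2}<\infty$.

The variable $L^\alpha_1$ has a density in $W^{1,1}$, because its small-jump part has a Schwartz density. The increment of $L^\alpha$ above is independent of $Y$ and has the law of $\ell L^\alpha_1$. With $r=\ell^{1+\delta/2}$ we therefore obtain

$$\|\mu*\eta_r-\mu*\eta_{r/2}\|_{L^1}\le C\,\mathbb E[1\wedge|E|/r]+Cr/\ell=O(\ell^{\delta\alpha/4}).$$

This is summable over dyadic $r$. Along these values $\mu*\eta_r$ converges in $L^1$, and its limit is a density for $\mu$. ∎

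The next lemma is a cutoff argument of the kind used for conservativeness of Dirichlet operators (see Stannat, 1999).

**Lemma 4.** *$\mathbb P_x(\zeta=\infty)=1$ for every $x$.*

*Proof.* Let $\chi$ be smooth, radially non-increasing, equal to $1$ on $B_R$ and supported in $B_{2R}$, with $|\nabla\chi|\le C/R$. Let $0\le V_0\in C_b^\infty$ vanish exactly on $B_{2R}$. Take $f=\chi$ and $V=nV_0$ in (S4), and put $u_t=h_t-\chi$.

Then $|u_t|\le1$, $u_0=0$ and $\partial_tu=\mathcal L_\epsilon u-nV_0u+\mathcal L_\epsilon\chi$. By (S3), (S5) and (S1) with $\ell=R$,

$$\frac12\frac d{dt}\int u_t^2\,dm_\epsilon\le-\mathcal E_{\pi_\epsilon}(u_t)+CR^{-\alpha/2}\mathcal E_{\pi_\epsilon}(u_t)^{1/2}+CR^{-\alpha}+\epsilon\|\mathcal A\chi\|_{L^1}\le CR^{-\alpha}+\epsilon\|\mathcal A\chi\|_{L^1}.$$

Let $T^\epsilon$ and $T$ be the exit times of $X^\epsilon$ and $X$ from $B_{2R}$. By right-continuity of paths, $\lim_nh_t(x)\le\mathbb P_x(T^\epsilon\ge t)$. Hence

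$$\int_{B_R}\mathbb P_x(T^\epsilon<t)^2\,m_\epsilon(dx)\le CtR^{-\alpha}+2t\epsilon\|\mathcal A\chi\|_{L^1}.$$

Leaving a closed set before time $t$ is an open condition on paths. Letting $\epsilon\to0$ and using Fatou's lemma gives

$$\int_{B_R}\mathbb P_x(T<t)^2\,\pi(dx)\le CtR^{-\alpha}.$$

Since $T\le\zeta$, letting $R\to\infty$ shows that $\zeta=\infty$ almost surely from almost every starting point.

Now fix any $x$. By Lemma 3, the law of $X_s$ on $\{s<\zeta\}$ is absolutely continuous. The Markov property then gives $\mathbb P_x(\zeta<\infty)=\mathbb P_x(\zeta\le s)$, which tends to $0$ as $s\to0$. ∎

It follows that $P_t(x,\cdot)$ is absolutely continuous for all $x$ and all $t>0$. It also follows that $P^\epsilon_tf\to P_tf$ pointwise for $f\in C_b$.

**Lemma 5.** *The measure $\pi$ is invariant. For bounded Borel $f$, and for smooth $v$ that is constant outside a ball,*

$$2\int_0^t\mathcal E(P_sf)\,ds\le\pi(f^2)-\pi((P_tf)^2),\tag{S7}$$

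$$\pi\big(v\,(P_tf-f)\big)=\int_0^t\mathcal B(P_sf,v)\,ds.\tag{S8}$$

*Proof.* Let $f\in C_c^\infty$. By (S3),

$$m_\epsilon(P^\epsilon_tf)=m_\epsilon(f),\qquad m_\epsilon((P^\epsilon_tf)^2)+2\int_0^t\mathcal E_{m_\epsilon}(P^\epsilon_sf)\,ds=m_\epsilon(f^2).$$

For $f\ge0$, Fatou's lemma in the first identity gives $\pi P_t\le\pi$. Both measures have mass one, so they are equal. Fatou's lemma in the second identity gives (S7).

Both sides of (S8) vanish for constant $v$, so we may take $v\in C_c^\infty$. Apply (S6) to $u=P^\epsilon_sf$, integrate in $s$, and let $\epsilon\to0$. By (S1), Cauchy–Schwarz and the energy bound, the region $|z|\le\ell$ contributes $O(\ell^{1-\alpha/2})$, uniformly in $\epsilon$. On $|z|>\ell$ we use (S1), dominated convergence and $\pi_\epsilon\to\pi$ in $L^1$. This proves (S8).

For Borel $f$, take uniformly bounded $f_n\in C_c^\infty$ with $f_n\to f$ almost everywhere. Then $P_sf_n\to P_sf$ everywhere for $s>0$, and the same limiting arguments apply. ∎

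### S2.1 Proof of Theorem 1

Only the convergence remains to be shown. We first prove a qualitative form of the weak Poincaré inequality of Röckner and Wang (2001): if $|g_n|\le1$ and $\mathcal E(g_n)\to0$, then $\operatorname{Var}_\pi(g_n)\to0$.

Let $Y_0\sim\pi$ and $Y_j=Y_{j-1}+Z_j$, where the $Z_j$ are independent with law proportional to $(1\wedge|z|^2)\nu(dz)$. The law of $(Y_{j-1},Z_j)$ is absolutely continuous with respect to that of $(Y_0,Z_1)$. So $g_n(Y_j)-g_n(Y_{j-1})\to0$ in probability for each $j$, and therefore $g_n(Y_D)-g_n(Y_0)\to0$ in probability.

With positive probability, the lines spanned by $Z_1,\dots,Z_D$ are linearly independent. Given such lines, $Z_1+\dots+Z_D$ has an almost everywhere positive density. Hence $\pi\otimes\pi$ is absolutely continuous with respect to the law of $(Y_0,Y_D)$, and $\operatorname{Var}_\pi(g_n)\to0$.

Now let $|f_n|\le1$ and $t_n\to\infty$. By (S7) there are $s_n\le t_n$ with $\mathcal E(P_{s_n}f_n)\le1/t_n$. Therefore

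$$\operatorname{Var}_\pi(P_{t_n}f_n)\le\operatorname{Var}_\pi(P_{s_n}f_n)\to0 .$$

This shows that $\sup_{|f|\le1}\operatorname{Var}_\pi(P_tf)\to0$. Consequently $\|\mu P_t-\pi\|\to0$ whenever $d\mu/d\pi$ is bounded. By approximation, the same holds for every absolutely continuous $\mu$. Taking $\mu=P_1(x,\cdot)$ completes the proof. ∎

## S3. Proof of Theorem 2

Fix a smooth non-decreasing $\varphi_1$ on $(0,\infty)$ that equals $r^\alpha$ for $r\le1$ and is constant for $r\ge2$. Put $\varphi(r)=R^\alpha\varphi_1(r/R)$. Then $\varphi(r)\asymp(r\wedge R)^\alpha$ and $r\varphi'(r)\le C\varphi(r)$.

**Lemma 6.** *For $v(x)=\varphi(|x|)$ and $|f|\le1$,*

$$|\pi(v\,(P_tf-f))|\le Ct+C\sqrt{t\,\pi(v)} .$$

*Proof.* To remove the singularity at the origin, put $\bar x=(x,\epsilon)\in\mathbb R^{D+1}$ and work with $v(x)=\varphi(|\bar x|)$. We let $\epsilon\to0$ at the end. With $\bar y=(x+z,\epsilon)$,

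$$k_v(x,z)=\varphi(|\bar x|)-\frac{\varphi'(|\bar y|)}\alpha\,\frac{\bar x\cdot\bar y}{|\bar y|}-\Big[\varphi(|\bar y|)-\frac{|\bar y|}\alpha\varphi'(|\bar y|)\Big].$$

On $|z|>|\bar x|/2$, each of the three terms has $L^1(\nu)$ norm at most $C$:

* The first is at most $C|\bar x|^\alpha$, and the region has measure $C|\bar x|^{-\alpha}$.
* The second is at most $C|\bar x||\bar y|^{\alpha-1}$, where $\big||z|-|\bar x|\big|\le|\bar y|\le3|z|$. Its integral is bounded after rescaling by $|\bar x|$.
* The third is at most $CR^\alpha$. It vanishes unless $|\bar y|>R$, which forces $|z|>R/3$.

On $|z|\le|\bar x|/2$ we have $|k_v|\le C|z|\,v(x)/|\bar x|$. The integral of $k_v^2$ over this region is thus at most $Cv(x)^2|\bar x|^{-\alpha}\le Cv(x)$.

Hence $|\mathcal B(u,v)|\le C+C\sqrt{\pi(v)\mathcal E(u)}$ whenever $|u|\le1$. The claim follows from (S7), (S8) and Cauchy–Schwarz. ∎

### S3.1 Proof of Theorem 2

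We first choose the origin. Let $r_*>0$ be the infimum of the radii of balls of mass $1/2$. Some ball of radius $2r_*$ has mass at least $1/2$, and it is covered by $9^D$ balls of radius $r_*/2$. One of these has mass at least $9^{-D}/2$. Take its center as the origin, and define $R_0\ge r_*$ by $\pi(B_{R_0})=1/2$.

Let $f=\mathbf 1_{|x|>R_0}$ and $R\ge R_0$. Since $\pi(B_{R_0/2})\ge c$, we have $\pi(|v-R_0^\alpha|)\ge cR_0^\alpha$. Also $\pi(v)\le\pi(|v-R_0^\alpha|)+R_0^\alpha$. Therefore

$$\pi\big(v\,(f-\tfrac12)\big)=\tfrac12\pi(|v-R_0^\alpha|)\ge c\,\pi(v).$$

By Lemma 6, there are $c_1,c_2>0$ such that, at time $t_R=c_1\pi(v)$,

$$\int v(x)\,\|P_{t_R}(x,\cdot)-\pi\|\,\pi(dx)\ge\pi\big(v\,(P_{t_R}f-\tfrac12)\big)\ge c_2\,\pi(v).\tag{S9}$$

By submultiplicativity, $\sup_x\|P_t(x,\cdot)-\pi\|\le2^{-n}$ for $t>n\,t_{\rm mix}$. So (S9) gives $t_R\le Ct_{\rm mix}$. Letting $R\to\infty$ proves the first claim.

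If the SDE is geometrically ergodic, apply (Q2) to $P_1$, which is irreducible and aperiodic by Theorem 1. The left side of (S9) is then $O(R^\alpha e^{-\lambda t_R})$. Since $\pi(v)$ is bounded below, $t_R=O(\log R)$. This conclusion does not depend on the choice of origin. ∎

## S4. Proof of Theorem 3

The noise is now isotropic. Attach independent uniform labels to the jumps of $L^\alpha$. Call a jump $z$ a *$w$-jump* if its label is below $(|z|/(w+|z|))^{D+\alpha}$. The $w$-jumps form a Poisson process of rate $\Lambda_w=cw^{-\alpha}$, with jump law

$$\kappa_w(dz)=c'w^\alpha(w+|z|)^{-D-\alpha}dz .$$

If $r\le w$, every $w$-jump is an $r$-jump. A jump at time $t$ is *from* a set if $X_{t-}$ belongs to that set.

Fix $\sigma$ with $F(\sigma/4)\le1/2$. Let $\tau$ be the time of the first $\sigma$-jump from $B_\sigma$. For $w,\rho>0$, define

$$u(x)=\mathbb P_x\big(\text{a $w$-jump from }B_\rho^c\text{ occurs in }(0,\tau]\big),\qquad g=\Lambda_w\mathbf 1_{B_\rho^c}.$$

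Thus $\pi(g)=cw^{-\alpha}F(\rho)$. We also put

$$I(f)=\int f(y)\,(\sigma+|y|)^{-D-\alpha}dy,\qquad\theta=\frac\alpha{2+\alpha}.$$

We estimate $u$ in three steps. The first is a version of the recurrence formula of Kac (1947).

**Lemma 7.** *$I(u)\le Cw^{-\alpha}F(\rho)$.*

*Proof.* Start the process from $\pi$, and let $\tau_1<\tau_2<\dots$ be the times of the $\sigma$-jumps from $B_\sigma$. Count the $\tau_i\le T$ for which a $w$-jump from $B_\rho^c$ occurs in $(\tau_i,\tau_{i+1}\wedge(\tau_i+n)]$. These intervals are disjoint, so the mean count is at most $(T+n)\pi(g)$.

By the compensation formula and the strong Markov property, the mean count equals

$$T\Lambda_\sigma\int_{B_\sigma}\pi(dx)\int u_n(x+z)\,\kappa_\sigma(dz),$$

where $u_n$ is defined like $u$ with $\tau\wedge n$ in place of $\tau$. This is at least $cT\,I(u_n)$. Divide by $T$, let $T\to\infty$, and then let $n\to\infty$. ∎

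The second step is the key estimate. On a thin shell it gains a factor $w/R$ over Lemma 7, by using the inward flux produced by the bulk of $\pi$.

**Lemma 8.** *If $R\ge\max(8w,\sigma/2)$, then*

$$\int_{||y|-R|\le w}u(y)\,dy\le Cw^{1-\alpha}R^{D+\alpha-1}\big[F(\rho)+F(R/2)^{1-\theta}F(\rho)^\theta\big].$$

*Proof.* If the event defining $u$ occurs, then either the required jump occurs by time $t$, or the event occurs for the path restarted at $t$. Hence

$$u-P_tu\le\int_0^tP_sg\,ds .$$

Put $f=t^{-1}\int_0^tP_su\,ds$. Since $0\le u\le1$, we have $\pi(u^2)-\pi((P_tu)^2)\le2t\pi(g)$. By (S7), (S8) and the convexity of $\mathcal E$,

$$\mathcal E(f)\le\pi(g),\qquad\mathcal B(f,v)\ge-\pi(g)\quad\text{for }v\in C_c^\infty,\ 0\le v\le1.\tag{S10}$$

Choose $v$ smooth, radially non-increasing, equal to $1$ on $B_{R-2w}$ and supported in $B_{R+2w}$. We require $|\nabla v|\le C/w$ everywhere, and $|\nabla v|\ge c/w$ on the shell $||y|-R|\le w$. Split the integral $\mathcal B(f,v)$ according to whether $|x|\le R/2$.

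*The region $|x|\le R/2$.* Write $y=x+z$. Here

$$k_v(x,z)=1-v(y)+\alpha^{-1}z\cdot\nabla v(y),$$

which vanishes unless $|y|\ge3R/4$. By (S2), $\int k_v(x,z)\,\nu(dz)=0$, so the term containing $f(x)$ drops out.

For $|y|\ge3R/4$ we have $|z|\ge|y|/3\ge c(\sigma+|y|)$. On the support of $\nabla v$ we also have $z\cdot y/|y|\ge R/4$ and $|z|\le2R$. Since $f\ge0$ and $\pi(B_{R/2})\ge1/2$, this region contributes at most

$$C\,I(f)-\frac c{wR^{D+\alpha-1}}\int_{||y|-R|\le w}f(y)\,dy .$$

*The region $|x|>R/2$.* Put $a=F(R/2)$. By (S1) and (S10), for every $\ell>0$ this region contributes at most

$$C\big(w^{-\alpha}F(\rho)\,a\,\ell^{2-\alpha}w^{-2}\big)^{1/2}+Ca\,\ell^{-\alpha}.$$

The choice $\ell=w\,(a/F(\rho))^{1/(2+\alpha)}$ makes this $Cw^{-\alpha}a^{1-\theta}F(\rho)^\theta$.

Combining the two regions with (S10) gives

$$\frac c{wR^{D+\alpha-1}}\int_{||y|-R|\le w}f\,dy\le\pi(g)+C\,I(f)+Cw^{-\alpha}a^{1-\theta}F(\rho)^\theta .$$

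By invariance and the density of $C_b$ in $L^1(\pi)$, we have $f\to u$ in $L^1(\pi)$ as $t\to0$. As $\pi>0$ and $f$ is bounded, we may pass to the limit on both sides. Lemma 7 finishes the proof. ∎

**Lemma 9.** *If $\max(|x|,w)\ge\sigma$, then*

$$\int u(x+z)\,\kappa_w(dz)\le CF(\rho)+C\Big(\frac{|x|}w\Big)^q\big[F(\rho)+F(|x|/4)^{1-\theta}F(\rho)^\theta\big].$$

*Proof.* If $|x|<16w$ or $|z|>|x|/4$, then $w+|z|\ge c(\sigma+|x+z|)$. These cases contribute at most $Cw^\alpha I(u)\le CF(\rho)$.

It remains to treat $|x|\ge16w$ and $|z|\le|x|/4$. On this set, $\kappa_w$ is at most $C$ times the convolution of $\kappa_w\mathbf 1_{B_{|x|/2}}$ with the uniform law on $B_w$. So it suffices to bound the average of $u$ over a ball of radius $w$ whose center has norm $R\in[|x|/2,3|x|/2]$.

Such a ball lies in the shell of Lemma 8. Dividing that bound by $w^D$ gives the claim with $q=D+\alpha-1$. If $\pi$ is radial, then so is $u$. The ball then carries at most a fraction $C(w/R)^{D-1}$ of the shell integral, which gives the claim with $q=\alpha$. ∎

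### S4.1 Proof of Theorem 3(i)

Let $N=\int_0^\infty R^{\alpha-1}F(R)^{\alpha/q}dR$, which we may assume finite. Put $\sigma^\alpha=KN$, where $K$ is a large constant. Since $N\ge\alpha^{-1}(\sigma/4)^\alpha F(\sigma/4)^{\alpha/q}$, we have $F(\sigma/4)\le CK^{-q/\alpha}$. For $j\ge0$, define

$$R_j=2^j\sigma,\qquad A_j=B_{2R_j}\setminus B_{R_j},\qquad w_j=K_1R_j\,F(R_j/4)^{1/q}.$$

Apply Lemma 9 with $w=w_j$, $\rho=R_j$ and $x\in A_j$. Its right side is at most $CF(\sigma/4)+CK_1^{-q}$. Fix $K_1$ large and then take $K$ large, so that this is at most $1/2$.

After each $w_j$-jump from $A_j$ before $\tau$, the conditional probability of another one before $\tau$ is thus at most $1/2$. Their mean number is at most $2$. By compensation,

$$\Lambda_{w_j}\,\mathbb E_x\int_0^\tau\mathbf 1_{A_j}(X_t)\,dt\le2\qquad\text{for every }x .$$

Summing over $j$ gives

$$\mathbb E_x\int_0^\tau\mathbf 1_{\{|X_t|>\sigma\}}dt\le C\sum_jR_j^\alpha F(R_j/4)^{\alpha/q}\le CN,$$

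where $C$ does not depend on $K$.

Let $S\le\tau$ be the time of the first $\sigma$-jump. By compensation again, $\mathbb P_x(|X_{S-}|>\sigma)\le C\Lambda_\sigma N\le C/K$. We take $K$ so large that this is at most $1/4$. The measures

$$\mu_x(ds)=\mathbb P_x(S\in ds,\ |X_{S-}|\le\sigma)$$

then have mass at least $3/4$, and all are dominated by the exponential law of rate $\Lambda_\sigma$. So, with $t=\Lambda_\sigma^{-1}\log4$, the minimum $\mu_x\wedge\mu_{x'}$ gives $[0,t]$ mass at least $1/4$.

For $|y|\le\sigma$ we have $\kappa_\sigma(\cdot-y)\ge2^{-D-\alpha}\kappa_\sigma$. Therefore

$$P_t(x,\cdot)\ge2^{-D-\alpha}\int_0^t\mu_x(ds)\,\kappa_\sigma P_{t-s}.$$

It follows that $\|P_t(x,\cdot)-P_t(x',\cdot)\|\le1-2^{-D-\alpha-2}$ for all $x,x'$. Iterating gives $t_{\rm mix}\le Ct\le CN$. The moment bound follows from Markov's inequality. ∎

### S4.2 Proof of Theorem 3(ii)

The process $X_{s^\alpha t}/s$ solves (1) for the correspondingly rescaled target, so we may assume $s=1$. Take $w=\sigma=K$, a large constant. Let $S_1<S_2<\dots$ be the times of the $w$-jumps, and put $Y_n=X_{S_n-}$. Fix

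$$0<\beta<q\min\{\theta,\ \alpha/(2D+\alpha)\}.$$

*Drift condition.* Since $S_1\le\tau$, we have $\mathbb P_y(|Y_1|>\rho)\le u(y)$. For $\rho\ge|x|/2$, Lemma 9 gives

$$\mathbb P(|Y_{n+1}|>\rho\mid Y_n=x)\le C\rho^{-q}+CK^{-q}(|x|/\rho)^{q\theta}.$$

Integrating this tail bound gives

$$\mathbb E[\,|Y_{n+1}|^\beta\mid Y_n=x]\le(2^{-\beta}+CK^{-q})|x|^\beta+C\le\varrho\,|x|^\beta+C,\tag{S11}$$

where $\varrho<1$ once $K$ is large.

*The first step.* In stationarity, compensation gives

$$\mathbb P_\pi(|Y_1|>\rho)\le\Lambda_w\int_0^\infty\min(F(\rho),e^{-\Lambda_wt})\,dt\le2\rho^{-q/2}.$$

Since $\beta<q/2$, we get $\mathbb E_\pi|Y_1|^\beta<\infty$.

Now fix a starting point $x$, and allow constants to depend on $x$ and $\pi$. For small $r$, let $S'\le S_1$ be the time of the first $r$-jump. Since $b$ is locally bounded, $\mathbb P_x(\sup_{t'\le t}|X_{t'}-x|>1)=O(t)$. Taking $t=r^{\alpha/2}$ and using $\mathbb ES'=O(r^\alpha)$ gives $\mathbb P_x(|X_{S'-}-x|>1)=O(r^{\alpha/2})$.

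On the complementary event, the conditional density of $X_{S'}$ is at most $O(r^{-D})(\sigma+|y|)^{-D-\alpha}$. For $\rho>|x|+1$, Lemma 7 therefore yields

$$\mathbb P_x(|Y_1|>\rho)=O(r^{\alpha/2}+r^{-D}\rho^{-q}).$$

Optimizing over $r$ gives $O(\rho^{-q\alpha/(2D+\alpha)})$. Hence $\mathbb E_x|Y_1|^\beta<\infty$.

*Coupling.* We use the weighted coupling argument of Hairer and Mattingly (2011). Run one copy from $x$ and one from $\pi$, with the same times $S_n$. At each $S_n$, couple the two landing points maximally. Once they agree, keep the copies together.

Put $\Phi_n=|Y_n|^\beta+|Y_n'|^\beta$. By (S11), the conditional mean of $\Phi_{n+1}$ is at most $\varrho\Phi_n+C_0$. When $\Phi_n\le2C_0/(1-\varrho)$, the attempt at $S_n$ succeeds with probability at least some $c_0>0$. Otherwise, the conditional mean of $\Phi_{n+1}$ is at most $\frac{1+\varrho}2\Phi_n$. Define

$$Z_n=\Big(1+\frac{c_0}{2C_0}\Phi_n\Big)\mathbf 1\{\text{no success before }S_n\}.$$

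In both cases, the conditional mean of $Z_{n+1}$ is at most $e^{-c}Z_n$. Therefore

$$\|P_t(x,\cdot)-\pi\|\le e^{-c(n-1)}\,\mathbb EZ_1+\mathbb P(S_n>t).$$

Take $n=\lceil\Lambda_wt/2\rceil$. Chernoff's bound gives $\mathbb P(S_n>t)\le Ce^{-ct}$, which completes the proof. ∎

## S5. Proof of Corollary 1

The lower bound is Theorem 2. If $q=\alpha$, the integral in Theorem 3(i) equals $\alpha^{-1}\int|x|^\alpha d\pi$. When $D=1$, we may translate the origin and take the infimum. When $\pi$ is radial, symmetry and $2|x|\le|x-m|+|x+m|$ give $\int|x|^\alpha d\pi\le CM_\alpha(\pi)$.

When $\pi$ is log-concave, the moment comparison of Borell (1974) states that

$$\Big(\int|x-m|^pd\pi\Big)^{\alpha/p}\le C_p\int|x-m|^\alpha d\pi .$$

We apply Theorem 3(i) with $p=D+\alpha$ and origin $m$, and take the infimum over $m$.

Finally, suppose that $b$ has Lipschitz constant $K$. Solutions started from $x$ and $0$ with the same noise satisfy $|X^x_t-X^0_t|\ge e^{-Kt}|x|$. Thus $\|P_t(x,\cdot)-\pi\|\to1$ as $|x|\to\infty$, for every $t$, and $t_{\rm mix}=\infty$. This is impossible when $M_\alpha(\pi)<\infty$. ∎

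## S6. Proof of Theorem 4

Sufficiency in (i) is Theorem 3(ii). The other two claims follow from one construction. Put $q=D+\alpha-1$. The drift does not depend on the normalization of $\pi$, so we omit the normalizing constant.

*The target.* Choose a smooth $\pi_0>0$ with

$$\pi_0(x)+|\nabla\pi_0(x)|\le e^{-|x|}G(4\sqrt D\,|x|).$$

Let $0\le\chi\in C_c^\infty$ equal $1$ on $B_4$ and be supported in $B_5$. Take radii with $R_{k+1}\ge10R_k$ and $R_k\ge100k\sqrt D$, and define

$$x_k=\frac{R_k}{2\sqrt D}(1,\dots,1),\qquad a_k=2^{-k}G(R_k),\qquad\pi=\pi_0+\sum_{k\ge1}a_kk^{-D}\chi\Big(\frac{\cdot-x_k}k\Big).$$

The $k$-th bump lies in $B_{R_k}$ and has mass $Ca_k$, so $F=O(G)$. Its contribution to $J\pi$ is $a_kk^{-q}(J\chi)((\cdot-x_k)/k)$. These contributions have a Lipschitz sum, and $\pi_0$ falls under case (c). Hence H1 and H2 hold.

*The drift near a bump.* Consider the rest of $J\pi$ on the ball $x_k+B_{4k}$.

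* For isotropic noise, the kernel of $J$ has size $C|z|^{-q}$. The other bumps are at distance at least $cR_k$, and $\pi_0$ and $\nabla\pi_0$ decay exponentially. The rest is therefore at most $CR_k^{-q}$. If $R^qG(R)$ is unbounded, we can choose the radii so that $R_k^{-q}\le a_kk^{-q}$.
* For cylindrical noise, $J\pi$ involves only lines parallel to the axes. Since $D\ge2$, such a line through $x_k+B_{4k}$ misses the other bumps and stays outside $B_{R_k/(4\sqrt D)}$. The rest is therefore at most $CG(R_k)e^{-cR_k}$. We choose the radii so that $e^{-cR_k}\le2^{-k}k^{-q}$.

In both cases, $|J\pi|\le Ca_kk^{-q}$ and $\pi\ge a_kk^{-D}$ on this ball. So $|b|\le C_1k^{1-\alpha}$ there, with $C_1$ independent of $k$.

*Slow escape.* The process $Z_t=(X_{k^\alpha t}-x_k)/k$ is driven by a copy of $L^\alpha$, and its drift is at most $C_1$ on $B_4$. Put $\delta=1/(2C_1)$. For $Z_0=y\in B_1$, consider the event

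$$|L^\alpha_\delta+y|<\tfrac12,\qquad\sup_{t\le\delta}|L^\alpha_t|<2 .$$

It has positive probability. Indeed, $-y$ can be approximated by one jump in the isotropic case, and by at most $D$ jumps along the axes in the cylindrical case, while the remaining noise stays small. The probability is lower semicontinuous in $y$, so it is at least some $p>0$ on $B_1$.

On this event, $Z$ stays in $B_4$ during $[0,\delta]$ and $Z_\delta\in B_1$. By the Markov property, from every point of $x_k+B_k$, the process $X$ remains in $x_k+B_{4k}$ until time $n\delta k^\alpha$ with probability at least $p^n$.

Given $\lambda>0$, choose $k$ with $p\,e^{\lambda\delta k^\alpha}>1$. The hitting time of $B_1$ then has an infinite exponential moment of order $\lambda$ from every point of $x_k+B_k$, which is a set of positive $\pi$-measure. By (Q2) applied to $P_1$, the SDE is not geometrically ergodic. ∎
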